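# A Short Proof of Sufficient Optimality Conditions for the Lagrange Problem with Higher Order Differential Inclusions and Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mahmudov's sufficient conditions of optimality for the convex Lagrange problem with an $m$th-order differential inclusion and endpoint constraints. The adjoint functions are collected into one vector, after which the proof needs one application of the product rule, for any $m$. One sign in the published endpoint condition at $t=1$ is corrected, and an example shows that the correction is needed. The same proof covers non-convex data, provided that subgradients and dual cones are defined by global inequalities.

2010 *Mathematics Subject Classification.* 49K21; 34A60.

*Keywords.* Higher order differential inclusion, Euler-Lagrange inclusion, locally adjoint mapping, endpoint conditions.

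## 1. Introduction

In convex optimal control, a solution of the adjoint inclusion with suitable endpoint values certifies that a trajectory is optimal. For an inclusion of order $m$, Mahmudov's certificate consists of an adjoint function $x^*$, which is differentiated $m$ times, and auxiliary functions $\eta_1^*,\dots,\eta_{m-1}^*$. This note concerns the proof that such a certificate implies optimality.

In the paper [1], this is the main result (Theorem 3.1) for the Lagrange problem with constraints at both endpoints. The proof passes from the locally adjoint mapping to the Hamiltonian by a theorem of [5], applies the Moreau-Rockafellar theorem, and removes the Hamiltonian again by a maximum condition. The terms containing $\eta_k^*$ and $x^*$ are then integrated separately, the latter by an $m$-fold integration by parts formula. Finally, four boundary sums are regrouped.

The paper [2, Theorem 3.1] treats a Mayer problem by the same separation of terms and writes out the integration by parts. The paper [3, Theorem 3.1] uses that formula for state-constrained inclusions whose right-hand side contains no derivatives. Both proofs go through the Hamiltonian. Other constraints and boundary conditions are studied in [4] and [8]; our comparison of proofs is with [1]-[3].

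For first order problems, the method of integrating a subgradient inequality together with the derivative of $\langle p,x-\tilde x\rangle$ is classical; see Mangasarian [6] and Rockafellar [7]. Our last step is this argument. The vector $P$ to which we apply it is also familiar. It is the costate of the equivalent first order system, and in the calculus of variations it consists, up to sign, of Ostrogradsky's momenta. Its endpoint values already appear in the endpoint conditions of [1] and [2].

The simplification in the present note comes from using $P$ on the whole interval. The left-hand side of the adjoint inclusion, with $-x^*$ appended, is just $(P',0)+(0,P)$. Hence the inequality defining the locally adjoint mapping already contains the derivative of a single inner product. The Hamiltonian, the sum rule, the maximum condition, the repeated integration by parts and the regrouping of boundary sums all become unnecessary. Beyond the definitions, we use only the product rule and the fundamental theorem of calculus.

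In Section 2 we fix the notation and state the problem $(P_H)$.

In Section 3 we prove the theorem, explain the corrected sign, and deduce a non-convex version with global endpoint conditions.

In Section 4 we recover the sufficiency of the Euler-Poisson equation, under convexity and smoothness assumptions, and of the maximum principle for a linear problem with convex quadratic cost.

## 2. Notation and preliminaries

Let $m,n\ge1$. An *arc* is a function $x:[0,1]\to\mathbb R^n$ such that $x,x',\dots,x^{(m-1)}$ are absolutely continuous. The corresponding capital letter denotes the vector
$$X=(x,x',\dots,x^{(m-1)}),$$
with values in $(\mathbb R^n)^m$. A general point of this space is written $Z=(z_0,\dots,z_{m-1})$. All inner products are Euclidean.

Let $F(\cdot,t):(\mathbb R^n)^m\rightrightarrows\mathbb R^n$, $L(\cdot,t):(\mathbb R^n)^m\to\mathbb R$ and nonempty sets $M_k,Q_k\subset\mathbb R^n$ be given. The problem $(P_H)$ is
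$$\text{minimize }\ J[x]=\int_0^1L(X(t),t)\,dt,\tag{1}$$
$$x^{(m)}(t)\in F(X(t),t)\quad\text{for a.e. }t\in[0,1],\tag{2}$$
$$x^{(k)}(0)\in M_k,\qquad x^{(k)}(1)\in Q_k,\qquad k=0,\dots,m-1.\tag{3}$$
An arc satisfying (2) and (3) is *feasible*. As the formulation presupposes, the integral (1) is assumed to exist for feasible arcs; infinite values are allowed. The problem is *convex* if the functions $L(\cdot,t)$, the graphs of $F(\cdot,t)$ and the sets $M_k,Q_k$ are convex.

**Definition 2.1.** Let $A$ be a subset of a Euclidean space, $a\in A$, and $v^0\in F(Z^0,t)$. The *dual cone* $K_A^*(a)$ consists of the vectors $w$ such that
$$\langle w,z-a\rangle\ge0\quad\text{for all }z\in A.\tag{4}$$
The *subdifferential* $\partial L(Z^0,t)$ consists of the vectors $\ell$ such that
$$\langle\ell,Z-Z^0\rangle\le L(Z,t)-L(Z^0,t)\quad\text{for all }Z.\tag{5}$$
The value $F^*(v^*;(Z^0,v^0),t)$ of the *locally adjoint mapping* (LAM) consists of the vectors $Z^*$ such that
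$$\langle Z^*,Z-Z^0\rangle-\langle v^*,v-v^0\rangle\ge0\quad\text{for all }Z\text{ and all }v\in F(Z,t).\tag{6}$$

For convex data these are exactly the objects of [1]. Indeed, the cone of tangent directions to a convex set $A$ at $a$ is $\{\alpha(z-a):z\in A,\ \alpha>0\}$, so its dual is given by (4). Likewise, (6) says that $(Z^*,-v^*)\in K^*_{\operatorname{gph}F(\cdot,t)}(Z^0,v^0)$. We keep the definitions (4)-(6) for non-convex data.

The *Hamiltonian* is $H_F(Z,v^*,t)=\sup\{\langle v,v^*\rangle:v\in F(Z,t)\}$, with $\sup\emptyset=-\infty$. It does not enter the proof of the main theorem.

## 3. Sufficient optimality conditions for $(P_H)$

Let $\tilde x$ be a feasible arc. Given an arc $x^*$ and absolutely continuous functions $\eta_1^*,\dots,\eta_{m-1}^*:[0,1]\to\mathbb R^n$, put $\eta_0^*\equiv0$ and
$$E=\Big((-1)^mx^{*(m)}+\eta_{m-1}^{*\prime},\ \ \eta_{m-1}^*+\eta_{m-2}^{*\prime},\ \dots,\ \eta_1^*+\eta_0^{*\prime}\Big).$$
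For $m=1$ this means $E=-x^{*\prime}$. The Euler-Lagrange inclusion and the endpoint conditions are:

(i) $\ E(t)\in F^*\big(x^*(t);(\tilde X(t),\tilde x^{(m)}(t)),t\big)-\partial L(\tilde X(t),t)$ for a.e. $t$;

(ii) $\ \eta_k^*(0)+(-1)^{k+1}x^{*(k)}(0)\in K^*_{M_{m-k-1}}\big(\tilde x^{(m-k-1)}(0)\big)$ for $k=0,\dots,m-1$;

(iii) $\ -\eta_k^*(1)-(-1)^{k+1}x^{*(k)}(1)\in K^*_{Q_{m-k-1}}\big(\tilde x^{(m-k-1)}(1)\big)$ for $k=0,\dots,m-1$.

In [1], condition (iii) is displayed with the opposite sign before $(-1)^{k+1}$. This is a misprint (see Example 3.2). The sign above is the one used in formula (12), Corollary 3.5 and Theorem 3.6 of that paper. The theorem in [1] also assumes the following maximum condition, which we shall not need:

(iv) $\ \langle\tilde x^{(m)}(t),x^*(t)\rangle=H_F(\tilde X(t),x^*(t),t)$ for a.e. $t$.

For a convex problem, the next statement is thus [1, Theorem 3.1], with the misprint corrected and (iv) omitted.

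**Theorem 3.1.** *Let $\tilde x$ be feasible for $(P_H)$. Suppose that an arc $x^*$ and absolutely continuous functions $\eta_1^*,\dots,\eta_{m-1}^*$ satisfy (i)-(iii), in the sense of Definition 2.1. Then $J[x]\ge J[\tilde x]$ for every feasible arc $x$.*

*Proof.* Put $p_k=\eta_k^*+(-1)^{k+1}x^{*(k)}$ and $P=(p_{m-1},\dots,p_0)$. Then $P$ is absolutely continuous, and almost everywhere
$$p_{m-1}'=(-1)^mx^{*(m)}+\eta_{m-1}^{*\prime},\qquad p_k+p_{k-1}'=\eta_k^*+\eta_{k-1}^{*\prime}\quad(0<k<m),\qquad p_0=-x^*.$$
In other words, in $(\mathbb R^n)^{m+1}$,
$$(E,-x^*)=(P',0)+(0,P).\tag{7}$$
Let $x$ be feasible and $y=x-\tilde x$. The inner product of (7) with the vector $(Y,y^{(m)})=(y,Y')$ is
$$\langle E,Y\rangle-\langle x^*,y^{(m)}\rangle=\langle P',Y\rangle+\langle P,Y'\rangle=\langle P,Y\rangle'.\tag{8}$$
By (i), for a.e. $t$ there is $\ell\in\partial L(\tilde X,t)$ with $E+\ell\in F^*(x^*;(\tilde X,\tilde x^{(m)}),t)$. Applying (6) at $(Z,v)=(X,x^{(m)})$, and then (8) and (5), we get
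$$0\le\langle E+\ell,Y\rangle-\langle x^*,y^{(m)}\rangle\le\langle P,Y\rangle'+L(X,t)-L(\tilde X,t).$$
The last expression does not involve $\ell$, and $\langle P,Y\rangle$ is absolutely continuous. Integration therefore gives
$$J[x]\ge J[\tilde x]+\langle P(0),Y(0)\rangle+\langle-P(1),Y(1)\rangle.$$
In both inner products $p_k$ is paired with $y^{(m-k-1)}$, so both are nonnegative by (ii), (iii) and (4). $\square$

We now check that the sign in (iii) cannot be left as printed, for any $m$.

**Example 3.2.** Consider the convex problem with
$$n=1,\qquad L(Z,t)=z_0,\qquad F\equiv(-\infty,0],\qquad M_k=\{0\},\qquad Q_k=(-\infty,0].$$
Take $\tilde x\equiv0$, $\eta_k^*\equiv0$ and $x^*(t)=\big(1-(1-t)^m\big)/m!$. Then $E=(-1,0,\dots,0)$ and $\partial L=\{-E\}$. Since $x^*\ge0$, the LAM contains $0$, and (i) and (iv) hold. Condition (ii) holds because $K^*_{\{0\}}(0)=\mathbb R$.

The number $-\eta_k^*(1)+(-1)^{k+1}x^{*(k)}(1)$ equals $-1/m!$ for $k=0$ and vanishes for $0<k<m$. It therefore lies in $K^*_{(-\infty,0]}(0)=(-\infty,0]$, as the printed form of (iii) requires. Yet $x(t)=-t^m$ is feasible, and $J[x]=-1/(m+1)<0=J[\tilde x]$.

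The next lemma translates the conditions into Hamiltonian form. For convex mappings it is the known relation [5, Theorem 2.1]. We suppress $t$.

**Lemma 3.3.** *Let $v^0\in F(Z^0)$. Then $Z^*\in F^*(v^*;(Z^0,v^0))$ if and only if $\langle v^0,v^*\rangle=H_F(Z^0,v^*)$ and*
$$H_F(Z,v^*)-H_F(Z^0,v^*)\le\langle Z^*,Z-Z^0\rangle\quad\text{for all }Z.$$

*Proof.* Taking the supremum over $v\in F(Z)$ shows that (6) is equivalent to
$$H_F(Z,v^*)\le\langle v^0,v^*\rangle+\langle Z^*,Z-Z^0\rangle\quad\text{for all }Z.$$
Since $v^0\in F(Z^0)$, the case $Z=Z^0$ is equivalent to $\langle v^0,v^*\rangle=H_F(Z^0,v^*)$. Substituting this equality gives both implications. $\square$

In particular, (iv) follows from (i). The lemma also yields a non-convex result, in which $X^*=(x^*,\dots,x^{*(m-1)})$.

**Corollary 3.4.** *Let $\tilde x$ be feasible for a problem $(P_H)$ that need not be convex. Suppose that an arc $x^*$ and absolutely continuous functions $\eta_k^*$ satisfy (ii)-(iv), with the dual cones (4). Suppose also that, for a.e. $t$ and all $Z$,*
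$$H_F(Z,x^*,t)-H_F(\tilde X,x^*,t)\le\langle E+X^*,Z-\tilde X\rangle,$$
$$L(Z,t)-L(\tilde X,t)\ge\langle X^*,Z-\tilde X\rangle.$$
*Then $\tilde x$ is optimal.*

*Proof.* By (iv) and Lemma 3.3, the first inequality places $E+X^*$ in the LAM. The second says that $X^*\in\partial L(\tilde X,t)$. Hence (i) holds and Theorem 3.1 applies. $\square$

**Remark 3.5.** This is [1, Theorem 3.6] with one restriction. That statement allows the duals of local tangent cones to non-convex endpoint sets, whereas we require (4). Local cones do not suffice for global optimality. To see this, take
$$m=n=1,\qquad F\equiv\{-2,0\},\qquad M_0=Q_0=\{-1,0\},\qquad L(z,t)=e^tz+\sin^2\pi z.$$
For $\tilde x\equiv0$ and $x^*=e^t$, condition (iv) and both inequalities of the corollary hold. The local tangent cones at $0$ are $\{0\}$, so their duals impose no condition. However, the feasible arc $x\equiv-1$ has cost $1-e<0=J[\tilde x]$.

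## 4. Applications to the calculus of variations and linear control

Both applications considered in [1, Section 4] follow from one choice of the auxiliary functions. Given $g_j\in C^j([0,1],\mathbb R^n)$ for $j=1,\dots,m-1$, put
$$\eta_k^*=\sum_{i=0}^{k-1}(-1)^ig_{m-k+i}^{(i)},\qquad k=1,\dots,m-1.\tag{9}$$
These functions are continuously differentiable and satisfy $\eta_k^*+\eta_{k-1}^{*\prime}=g_{m-k}$. Therefore
$$E=\Big((-1)^mx^{*(m)}-\sum_{j=1}^{m-1}(-1)^jg_j^{(j)},\ g_1,\dots,g_{m-1}\Big).\tag{10}$$

**Corollary 4.1.** *Let $F\equiv\mathbb R^n$, let all $M_k,Q_k$ be singletons, and let $L(\cdot,t)$ be convex and differentiable. For a feasible arc $\tilde x$, write $\nabla_ZL(\tilde X(t),t)=(\ell_0(t),\dots,\ell_{m-1}(t))$. If each $\ell_j$ is of class $C^j$ and the Euler-Poisson equation*
$$\sum_{j=0}^{m-1}(-1)^j\ell_j^{(j)}=0$$
*holds, then $\tilde x$ is optimal.*

*Proof.* Take $x^*\equiv0$ and $g_j=-\ell_j$. By (10), $E=-\nabla_ZL(\tilde X,t)$. The LAM contains $0$, so (i) holds. Conditions (ii) and (iii) hold because all their dual cones equal $\mathbb R^n$. Now apply Theorem 3.1. $\square$

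Next let the $M_k$ be singletons, let $Q_k=\mathbb R^n$, and let
$$F(Z,t)=\sum_{j=0}^{m-1}A_jz_j+BU,\qquad L(Z,t)=\tfrac12\langle z_0,Sz_0\rangle+\langle b,z_0\rangle.$$
Here $A_j$ and $S$ are $n\times n$ matrices, $S$ is symmetric and positive semidefinite, $B$ is an $n\times r$ matrix, $U\subset\mathbb R^r$ and $b\in\mathbb R^n$.

**Corollary 4.2.** *In this linear problem, let $\tilde x$ be a feasible arc with control $\tilde u(t)\in U$. Suppose that an arc $x^*$ satisfies $X^*(1)=0$ and, almost everywhere,*
$$(-1)^mx^{*(m)}=\sum_{j=0}^{m-1}(-1)^jA_j^{\mathsf T}x^{*(j)}-S\tilde x-b,\qquad\langle B\tilde u,x^*\rangle=\sup_{u\in U}\langle Bu,x^*\rangle.$$
*Then $\tilde x$ is optimal.*

*Proof.* Take $g_j=A_j^{\mathsf T}x^*$ and $\ell=(S\tilde x+b,0,\dots,0)\in\partial L(\tilde X,t)$. By (10),
$$E+\ell=(A_0^{\mathsf T}x^*,\dots,A_{m-1}^{\mathsf T}x^*).$$
For this vector and $v=\sum_jA_jz_j+Bu$, the left-hand side of (6) equals $\langle x^*,B(\tilde u-u)\rangle\ge0$. This proves (i). Condition (ii) is automatic. Condition (iii) holds because $X^*(1)=0$ and, by (9), $\eta_k^*(1)=0$. Theorem 3.1 completes the proof. $\square$
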